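# Log-Sobolev inequalities on Birkhoff polytopes and Sudakov-type concentration of second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be uniformly distributed on the doubly stochastic, or the symmetric doubly stochastic, $n\times n$ matrices. For large $n$, we show that the entrywise square root of $P$ satisfies a log-Sobolev inequality with a constant of order $1/n$, and we find the exact asymptotics of the optimal log-Sobolev and Poincaré constants. This follows from a result for polytopes $\{w\ge0: Bw=b\}$ with $k$ equality constraints whose leverage scores at the volumetric centre are at most $c/\sqrt k$. As an application, we consider weighted Wigner matrices with finite fourth moments. At a fixed non-real point, their mean Stieltjes transform concentrates at scale $n^{-2}$ as a function of the weights. This holds for uniform weights and for the Haar weights of Götze and Sambale, for which the known scale was $n^{-1}$. For uniform weights and non-zero third moment, the scale $n^{-2}$ is optimal.

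## 1. Introduction

### 1.1. Spheres and doubly stochastic weights

In Sudakov's theory of typical distributions, the weights of a sum $\sum_j\theta_jX_j$ are drawn from the unit sphere of $\mathbb R^n$. The mean of a smooth function of the sum then hardly depends on $\theta$. One explanation is the log-Sobolev inequality on the sphere,
$$\operatorname{Ent}(f^2)\le\frac2{n-1}\,\mathbb E|\nabla_Sf|^2,\tag{1.1}$$
where $\operatorname{Ent}(h)=\mathbb Eh\log h-\mathbb Eh\log\mathbb Eh$.

Götze and Sambale [GS] study a matrix version, the Hadamard product $\Theta\circ X$ of a symmetric weight matrix and a Wigner matrix. The condition $|\theta|=1$ becomes the requirement that $P=\Theta\circ\Theta$ be doubly stochastic. The most immediate way to randomize is to take $P$ uniform on this polytope. In [GS], that law is set aside as inconvenient for log-Sobolev methods, and is replaced by the *Haar weights*
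$$\Theta_{ij}=\big((O_{ij}^2+O_{ji}^2)/2\big)^{1/2},\qquad O\text{ Haar distributed on }\mathrm{SO}(n).\tag{1.2}$$

Contrary to a conjecture made there, (1.2) does not reach all weights. Let $P$ have rows $(\frac12,0,\frac12)$, $(0,\frac12,\frac12)$, $(\frac12,\frac12,0)$. A preimage would satisfy $O_{12}=O_{21}=0$ and $O_{13}^2=O_{23}^2=\frac12$, so its first two rows would not be orthogonal. Adding an identity block gives an example for every $n\ge3$.

### 1.2. The question and an overview

We ask whether the uniform law itself satisfies an analogue of (1.1) in the variable $\Theta$. For large $n$ it does, and in the symmetric case the optimal constant is asymptotically the one in (1.1).

- Section 2 proves this in Theorem 2.1, together with the corresponding result for the full Birkhoff polytope. Both come from Theorem 2.3, which concerns independent exponential variables conditioned on many linear constraints of small leverage.
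- Section 3 returns to weighted random matrices. The leading part of the gradient of the mean Stieltjes transform is normal to the manifold of weights. Since our inequality involves only the intrinsic gradient, this leads to the scale $n^{-2}$ in Theorem 3.1.

One technical lemma is proved in the appendix.

**Conventions.** The letters $c,C$ denote positive constants whose values may change. They are absolute in Section 2 and the appendix. We write $\mathbf 1=(1,\dots,1)$.

## 2. Log-Sobolev inequalities for uniform weights

### 2.1. General setting and results

Let $\mathcal W_{n,2}$ be the manifold of $n\times n$ matrices $\Theta$ with positive entries such that $P=\Theta\circ\Theta$ is doubly stochastic. Let $\mathcal W_{n,1}$ consist of its symmetric elements. Both carry the Riemannian metric induced by the Hilbert–Schmidt norm, with gradient $\nabla_{\mathcal W}$. For $\beta\in\{1,2\}$, let $\mu_{n,\beta}$ be the law of $\Theta\in\mathcal W_{n,\beta}$ when $P$ is uniform on the corresponding polytope.

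**Theorem 2.1.** *There is an absolute constant $n_0$ such that for $n\ge n_0$ and all locally Lipschitz $f\in L^2(\mu_{n,\beta})$,*
$$\operatorname{Ent}_{\mu_{n,\beta}}(f^2)\le\frac{2+Cn^{-1/2}}{\beta n}\int|\nabla_{\mathcal W}f|^2d\mu_{n,\beta},$$
$$\operatorname{Var}_{\mu_{n,\beta}}(f)\le\frac{1+Cn^{-1/2}}{2\beta n}\int|\nabla_{\mathcal W}f|^2d\mu_{n,\beta}.$$
*As $n\to\infty$, the optimal constants are asymptotic to $2/(\beta n)$ and $1/(2\beta n)$.*

In particular, the higher order concentration bounds of [GS, Th. 3.2] with $p=q=2$ apply to $\mu_{n,\beta}$. We also obtain concentration for the matrices $(P_{ij}^{1/p})$, all of whose rows and columns lie on the $\ell_p^n$-sphere.

**Corollary 2.2.** *Let $n\ge n_0$ and $2\le p<\infty$. Let $f$ be a function of $(P_{ij}^{1/p})$ which is $1$-Lipschitz for the entrywise $\ell_p$-norm, with median $m$. Then for $t\ge0$,*
$$\mu_{n,\beta}(|f-m|\ge t)\le Ce^{-cnt^p}.$$

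For the general result, let $1\le k<N$ and let $A$ be a $k\times N$ matrix with $AA^T=I$ and columns $a_1,\dots,a_N$. Its *leverage scores* are $\ell_i=|a_i|^2$. Put
$$\delta=\max_i\ell_i,\qquad\varepsilon=3\delta\sqrt k,\qquad\Omega=\{x\in(0,\infty)^N:Ax=A\mathbf 1\}.$$
For $\delta<1$, define a probability measure on $\Omega$ by
$$\mu(dx)\propto\exp\Big\{-\sum_i(1-\ell_i)x_i\Big\}\,dx.$$
We equip $\Omega$ with the metric $g=\sum_idx_i^2/x_i$. The squared length of the gradient is then
$$\Gamma(f)=\min_{\lambda\in\mathbb R^k}\sum_ix_i\big(\partial_if-\langle a_i,\lambda\rangle\big)^2,$$
and we write $\mathcal E_\mu(f)=\int\Gamma(f)\,d\mu$.

**Theorem 2.3.** *There is an absolute constant $\varepsilon_0>0$ such that if $\varepsilon\le\varepsilon_0$, then for all locally Lipschitz $f\in L^2(\mu)$,*
$$\operatorname{Ent}_\mu(f^2)\le(4+C\varepsilon)\,\mathcal E_\mu(f),\qquad\operatorname{Var}_\mu(f)\le(1+C\varepsilon)\,\mathcal E_\mu(f).\tag{2.1}$$
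*Along any sequence of matrices with $\varepsilon\to0$, the optimal constants tend to $4$ and $1$.*

Uniform distributions on polytopes are of this form after a rescaling. Let $K=\{w\in(0,\infty)^N:Bw=b\}$ be non-empty and bounded, where $B$ is $k\times N$ of rank $k$. For $\bar w\in K$, set
$$W=\operatorname{diag}(\bar w),\qquad A=(BW^2B^T)^{-1/2}BW,\qquad x_i=w_i/\bar w_i.\tag{2.2}$$
This identifies $K$ with $\Omega$. Vaidya's *volumetric centre* [Vai] is the minimizer on $K$ of the determinant of the quadratic form $\sum_i\xi_i^2/w_i^2$ on $\ker B$.

**Corollary 2.4.** *Let $\bar w$ be the volumetric centre of $K$, and suppose that the matrix $A$ in (2.2) has $\varepsilon\le\varepsilon_0$. Then the uniform distribution on $K$ satisfies (2.1) for the metric $\sum_idw_i^2/(\bar w_iw_i)$.*

If $K$ is invariant under a transitive group of coordinate permutations, then $\delta=k/N$ and the condition reads $k^3\le cN^2$. This covers, for instance, real $m\times n$ tables with constant margins when $(m+n)^3\le cm^2n^2$. We do not know whether the condition on $\delta\sqrt k$ can be replaced by one on $\delta$ alone.

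### 2.2. Background and related work

Without constraints, $4$ and $1$ are the optimal constants for the exponential law with $\Gamma(f)=xf'^2$, see [KoS]. The simplex, which has one constraint, is covered by Stannat's inequality for Dirichlet distributions [Sta]. Weighted inequalities on the orthant under monotonicity conditions on the potential are proved in [Kla] and [KM].

Chatterjee, Diaconis and Sly [CDS] showed that the rescaled entries of a uniform doubly stochastic matrix are asymptotically exponential. They transfer bounds from independent entries at the cost of a factor $n^{4n}$. Such a comparison does not reach the scale $t\asymp n^{-1/2}$ of Corollary 2.2 with $p=2$.

The recent proof of the Kannan–Lovász–Simonovits conjecture (see [BKL]) and the log-Sobolev inequality for sub-Gaussian log-concave measures [OAI] apply to $P$ in the flat metric. They do not directly apply to $\Theta$, since its law is not log-concave and $P\mapsto\Theta$ is not Lipschitz.

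### 2.3. Methods of the proof

We first find a measure $\nu$ on $\Omega$ for which (2.1) holds without error terms. The logarithm of $d\mu/d\nu$ may be singular at the boundary, and we control it by a Hardy inequality.

#### 2.3.1. A measure of positive curvature

For $x\in\Omega$, let
$$D=\operatorname{diag}(x),\qquad Q=ADA^T=\sum_ix_ia_ia_i^T,\qquad M=D-DA^TQ^{-1}AD.$$
Then $0\preceq M\preceq D$, and the bilinear form associated with $\Gamma$ is $\Gamma(f,h)=\langle M\nabla f,\nabla h\rangle$. Define a probability measure on $\Omega$ by
$$\nu(dx)\propto e^{-V(x)}dx,\qquad V(x)=\sum_ix_i-\log\det Q.$$
The function $V$ is convex. Let $\mathcal F$ be the class of bounded locally Lipschitz functions with $\mathcal E_\nu(f)<\infty$.

The next proof identifies $\nu$, up to translation, as a moment measure in the sense of [CK]. The potential is the one used by Guillemin for toric manifolds [Gui]. The use of moment maps for Poincaré inequalities and Stein kernels is due to Klartag [Kla] and Fathi [Fat].

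**Proposition 2.5.** *For every $A$ as above and every $f\in\mathcal F$,*
$$\operatorname{Ent}_\nu(f^2)\le4\,\mathcal E_\nu(f),\qquad\operatorname{Var}_\nu(f)\le\mathcal E_\nu(f).$$
*Moreover, $\int x\,d\nu=\mathbf 1$. For smooth $u$ and compactly supported Lipschitz $h$,*
$$\int\Gamma(u,h)\,d\nu=-\int h\,Lu\,d\nu,\qquad Lu=\operatorname{tr}(Mu'')+\langle\mathbf 1-x,\nabla u\rangle.\tag{2.3}$$

*Proof.* Let $T=\ker A$, with orthogonal projection $\pi$. The metric $g$ is the Hessian on $\Omega$ of $\phi(x)=\sum_i(x_i\log x_i-x_i)$. The gradient map $y=\pi\log x$ is a diffeomorphism from $\Omega$ onto $T$. Indeed, $\phi$ has positive definite Hessian, grows superlinearly and has infinite slope at the boundary. Since $M$ has range $T$ and $MD^{-1}\xi=\xi$ for $\xi\in T$, we have $\partial x/\partial y=M|_T$.

The Legendre transform of $\phi$, with origin at $\mathbf 1$, is
$$\psi=\langle x-\mathbf 1,y\rangle-\phi(x)=\sum_i(x_i-\log x_i).$$
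It satisfies $\nabla_y\psi=x-\mathbf 1$ and $\nabla_y^2\psi=M|_T$. Jacobi's identity for complementary minors gives $\det(\pi D^{-1}|_T)=\det Q/\prod_ix_i$. Therefore
$$e^{-\psi}\,dy=e^{-V}\,dx.\tag{2.4}$$

As $\nabla_yh=M\nabla h$, integration by parts in $y$ gives (2.3) and $\int(x-\mathbf 1)\,d\nu=0$. The Brascamp–Lieb inequality [BL] gives
$$\operatorname{Var}_\nu(f)\le\int\langle(\nabla_y^2\psi)^{-1}\nabla_yf,\nabla_yf\rangle\,d\nu=\mathcal E_\nu(f).$$

For the entropy, we use two local formulas of Kolesnikov for Hessian metrics [Kol, Cor. 4.1 and 4.2]. Regard the flat Hessians in the coordinates $x$ and $y$ as quadratic forms on the same tangent space. Whenever (2.4) holds, the Riemannian Hessian and the Bakry–Émery tensor satisfy
$$\operatorname{Hess}_gu=\tfrac12(\nabla_x^2u+\nabla_y^2u),\qquad\operatorname{Ric}_{g,\nu}\ge\tfrac12(\nabla_x^2V+\nabla_y^2\psi).$$
As a quadratic form, $\nabla_y^2\psi=g$. Both $V$ and $\psi$ are convex in $x$, so $\operatorname{Ric}_{g,\nu}\ge g/2$ and $\operatorname{Hess}_g\psi\ge g/2$.

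For $t>N$, the set $\{\psi\le t\}$ is thus a compact connected manifold with smooth, locally convex boundary. On such a manifold, $\operatorname{Ric}_{g,\nu}\ge g/2$ implies the log-Sobolev inequality with constant $4$ for the normalized restriction of $\nu$. This is the Bakry–Émery criterion [KM, Th. 2.1]. Letting $t\to\infty$ completes the proof. ∎

#### 2.3.2. A Hardy inequality

Define the non-negative functions
$$\Phi=\operatorname{tr}Q-k-\log\det Q,\qquad Z=\operatorname{tr}(Q+Q^{-1}-2I).$$
Since $\operatorname{tr}Q=\sum_i\ell_ix_i$, we have $\mu\propto e^\Phi\nu$.

**Lemma 2.6.** *If $\delta\le1/4$, then for all $f\in\mathcal F$,*
$$\int f^2Z\,d\nu\le8\delta\,\mathcal E_\nu(f)+4\delta k\int f^2d\nu,\tag{2.5}$$
$$\int f^2\,\Gamma(\Phi)\,d\nu\le\varepsilon^2\Big(\mathcal E_\nu(f)+\int f^2d\nu\Big).\tag{2.6}$$

*Proof.* For every symmetric $k\times k$ matrix $S$,
$$\sum_ix_i\langle Sa_i,a_i\rangle^2\le\delta\sum_ix_i|Sa_i|^2=\delta\operatorname{tr}(SQS).$$
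We have $\partial_i\Phi=\langle(I-Q^{-1})a_i,a_i\rangle$. The Hessian of $\Phi$ has entries $\langle Q^{-1}a_i,a_j\rangle^2$ and is positive semidefinite. Using $M\preceq D$, and taking $S=I-Q^{-1}$ and $S=Q^{-1}$, we get
$$\Gamma(\Phi)\le\delta Z,\qquad\operatorname{tr}(M\Phi'')\le\delta\operatorname{tr}Q^{-1}\le\delta(Z+2k).\tag{2.7}$$
Moreover, $\sum_ia_ia_i^T=I$ gives
$$\langle\mathbf 1-x,\nabla\Phi\rangle=\operatorname{tr}\big((I-Q)(I-Q^{-1})\big)=-Z.$$
Hence $-L\Phi\ge\frac34Z-2\delta k$. For compactly supported $f$, (2.3) and (2.7) now yield
$$\int f^2\big(\tfrac34Z-2\delta k\big)d\nu\le2\int f\,\Gamma(f,\Phi)\,d\nu\le4\delta\,\mathcal E_\nu(f)+\tfrac14\int f^2Z\,d\nu,$$
which is (2.5).

To remove the support condition, let $\chi_t=\min(1,(2-\psi/t)_+)$. Then
$$\Gamma(\chi_t)\le t^{-2}\sum_i(x_i+1/x_i)\,1_{\{x_i\ge e^{-2t}\}}.$$
Since $\ell_i<1$, the coordinate $x_i$ is non-constant on $\Omega$. Under $\nu$ it has a log-concave, hence bounded, density. For fixed $A$ it follows that
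$$\mathcal E_\nu(\chi_t)=O(1/t)\qquad(t\to\infty).\tag{2.8}$$
Apply (2.5) to $f\chi_t$ and use Fatou's lemma to obtain it for all $f\in\mathcal F$. Finally, (2.6) follows from (2.5) and (2.7). ∎

### 2.4. Proofs

The first proof is a perturbation argument in the spirit of Aida and Shigekawa [ASh]. The bound (2.6) replaces their assumption that the squared gradient of the perturbation is exponentially integrable.

*Proof of Theorem 2.3.* Fix $m>0$. Let $U=\min(\Phi,m)-c_m$, where $c_m$ makes $\tilde\mu=e^U\nu$ a probability measure. Then $U\in\mathcal F$, and (2.6) holds with $U$ in place of $\Phi$. It suffices to prove (2.1) for $\tilde\mu$ and $f\in\mathcal F$, uniformly in $m$. Monotone convergence in $m$ and truncation of $f$ then give the general case.

*Step 1: exponential moments.* For $|r|\le1/\varepsilon$, let $J=\int e^{rU}\Gamma(U)\,d\nu$. Applying (2.6) to $e^{rU/2}$ gives $J\le J/4+\varepsilon^2\int e^{rU}d\nu$. By Proposition 2.5,
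$$\operatorname{Ent}_\nu(e^{rU})\le r^2J\le2\varepsilon^2r^2\int e^{rU}d\nu.$$
Herbst's argument therefore yields
$$\log\int e^{rU}d\nu\le r\int U\,d\nu+2\varepsilon^2r^2,\qquad|r|\le1/\varepsilon.$$
Taking $r=1$ shows that $-\int U\,d\nu\le2\varepsilon^2$. Pinsker's inequality and the choice $r=-1/\varepsilon$ then give
$$\|\tilde\mu-\nu\|_{\mathrm{TV}}\le\varepsilon,\qquad\log\int e^{-U/\varepsilon}d\nu\le3.\tag{2.9}$$
The first bound also holds for $\mu$, by letting $m\to\infty$.

*Step 2: change of measure.* Let $h=fe^{U/2}$, and write $\|f\|^2=\int f^2d\tilde\mu=\int h^2d\nu$. The triangle inequality and (2.6) give
$$\mathcal E_\nu(h)^{1/2}\le\mathcal E_{\tilde\mu}(f)^{1/2}+\tfrac\varepsilon2\big(\mathcal E_\nu(h)^{1/2}+\|f\|\big).$$
Consequently,
$$\mathcal E_\nu(h)\le(1+C\varepsilon)\,\mathcal E_{\tilde\mu}(f)+C\varepsilon\|f\|^2.\tag{2.10}$$

For the variance, subtract a constant from $f$ so that $\int h\,d\nu=0$. Then $\|f\|^2\le\mathcal E_\nu(h)$, and (2.10) implies
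$$\operatorname{Var}_{\tilde\mu}(f)\le\|f\|^2\le(1+C\varepsilon)\,\mathcal E_{\tilde\mu}(f).$$
For arbitrary $f\in\mathcal F$, the variational formula for entropy and (2.9) give
$$\operatorname{Ent}_{\tilde\mu}(f^2)=\operatorname{Ent}_\nu(h^2)-\int h^2U\,d\nu\le(1+\varepsilon)\operatorname{Ent}_\nu(h^2)+3\varepsilon\|f\|^2.$$
By Proposition 2.5 and (2.10), this is at most $(4+C\varepsilon)\mathcal E_{\tilde\mu}(f)+C\varepsilon\|f\|^2$. Lemma A.1 removes the last term and proves (2.1).

*Step 3: optimality.* Let $\varepsilon\to0$. We claim that $x_1$ converges in law to a standard exponential variable. By (2.9), it is enough to show this under $\nu$, where tightness follows from $\int x_1d\nu=1$.

For $t>0$, (2.3) and (2.8) imply $\int L(e^{-tx_1})\,d\nu=0$, that is,
$$\int(tM_{11}-1+x_1)\,e^{-tx_1}d\nu=0.$$
Here $M_{11}=x_1-x_1^2\langle Q^{-1}a_1,a_1\rangle$. By (2.5),
$$\int\langle Q^{-1}a_1,a_1\rangle\,d\nu\le\delta\int(Z+2)\,d\nu\le4\delta^2k+2\delta\to0.$$
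The Laplace transform $\Lambda$ of any limit law thus satisfies $(1+t)\Lambda'+\Lambda=0$. Hence $\Lambda(t)=1/(1+t)$, as claimed.

Now test the two inequalities on $f=u(x_1)$, where $u$ is smooth and $u'$ has compact support, and use $\Gamma(f)\le x_1u'(x_1)^2$. Any limit of the optimal constants is then admissible for the exponential law. Approximating $u(x)=e^{\theta x/2}$ with $\theta\uparrow1$, and $u(x)=x$, gives the lower bounds $4$ and $1$. ∎

*Proof of Corollary 2.4.* Under (2.2), $\mu$ is the uniform distribution as soon as
$$\sum_i(1-\ell_i)\,w_i/\bar w_i\quad\text{is constant on }K.\tag{2.11}$$
By Jacobi's identity, the volumetric centre minimizes $\log\det(B\operatorname{diag}(w)^2B^T)-2\sum_i\log w_i$. The gradient of this function at $\bar w$ has entries $2(\ell_i-1)/\bar w_i$. It is orthogonal to $\ker B$, which is (2.11). ∎

*Proof of Theorem 2.1.* For $\beta=2$, take $x=nP$. Here $N=n^2$ and $k=2n-1$, and by symmetry all leverage scores equal $k/N$. Thus (2.11) holds and $\varepsilon=O(n^{-1/2})$. Since $\sum_{i,j}d\Theta_{ij}^2=g/(4n)$, we have $|\nabla_{\mathcal W}f|^2=4n\Gamma(f)$, and Theorem 2.3 applies.

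For $\beta=1$, use the coordinates $w_{ij}=2P_{ij}$ for $i<j$ and $w_{ii}=P_{ii}$. The constraints are $\sum_{i\le j}w_{ij}(e_i+e_j)=2\cdot\mathbf 1$, so that $k=n$ and $\sum_{i\le j}w_{ij}=n$. For $\tau\in[\frac12,2]$, consider the point
$$\bar w_{ij}=\zeta\quad(i<j),\qquad\bar w_{ii}=\tau\zeta,\qquad\zeta=\frac2{n-1+2\tau}.$$
Then $BW^2B^T=\zeta^2\big((n-2+4\tau^2)I+\mathbf 1\mathbf 1^T\big)$. The leverage scores take two values $\ell_{\rm off}(\tau)$ and $\ell_{\rm diag}(\tau)$, both continuous in $\tau$ and at most $16/(n-1)$.

For large $n$, the intermediate value theorem provides a solution of
$$\tau=\frac{1-\ell_{\rm diag}(\tau)}{1-\ell_{\rm off}(\tau)},$$
and this solution is $1+O(1/n)$. With this choice, (2.11) holds and $\varepsilon=O(n^{-1/2})$. Finally,
$$\sum_{i,j}d\Theta_{ij}^2=\frac14\sum_{i\le j}\bar w_{ij}\frac{dx_{ij}^2}{x_{ij}},$$
so $|\nabla_{\mathcal W}f|^2=(2n+O(1))\,\Gamma(f)$. Theorem 2.3 gives all the assertions. ∎

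*Proof of Corollary 2.2.* For $a,b\ge0$ we have $|a^{1/p}-b^{1/p}|^p\le|\sqrt a-\sqrt b|^2$. In the variable $\Theta$, the sets $\{f\le m\}$ and $\{f\ge m+t\}$ therefore have Hilbert–Schmidt distance at least $t^{p/2}$. Apply the Gaussian concentration implied by Theorem 2.1, and repeat for $-f$. ∎

## 3. Sudakov-type concentration of second order

### 3.1. General setting and results

Let $X$ be a real symmetric matrix whose entries $X_{ij}$, $i\le j$, are i.i.d. with
$$\mathbb EX_{12}=0,\qquad\mathbb EX_{12}^2=1,\qquad\kappa=\mathbb EX_{12}^3,\qquad m_4=\mathbb EX_{12}^4<\infty.$$
Let $\Theta\in\mathcal W_{n,1}$ be independent of $X$. For $v=\Im z>0$, put
$$H=\Theta\circ X,\qquad R=(H-z)^{-1},\qquad s_\Theta(z)=n^{-1}\operatorname{tr}R.$$
We write $\mathbb E_X$ for the expectation in $X$ alone. The Stieltjes transform $s=s(z)$ of the semicircle law satisfies $z+s=-1/s$. In this section, constants may depend on $v$ and $m_4$.

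**Theorem 3.1.** *Let $n\ge n_0$, and let $\Theta$ have either the uniform law $\mu_{n,1}$ or the Haar law (1.2). Then for all $t\ge0$,*
$$\mathbb P\big(n^2\,|\mathbb E_Xs_\Theta(z)-\mathbb Es_\Theta(z)|\ge t\big)\le2\exp\big\{-c\min(t^2,\,n^{1/4}t^{1/2})\big\}.$$
*For uniform weights, fixed $z$ and a fixed entry distribution with $\kappa\ne0$,*
$$\liminf_{n\to\infty}n^4\operatorname{Var}\big(\mathbb E_Xs_\Theta(z)\big)>0.$$

For Haar weights, [GS, Prop. 2.1] gives concentration at scale $1/(nv^2)$ assuming only two moments. Theorem 3.1 gains a factor $n$ at fixed $v$, at the price of a fourth moment. For weighted sums, improvements of this kind are due to Klartag and Sodin [KS], and second order concentration on the sphere is developed in [BCG].

When $nP_{ij}$ is bounded above and below, Li and Xu [LX] identify the bias of linear eigenvalue statistics, which corresponds to the term of order $1/n$ in $\mathbb E_Xs_\Theta$. The fluctuations above lie at the next order, and neither weight model satisfies such bounds.

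### 3.2. Methods of the proof

Fix $\Theta\in\mathcal W_{n,1}$ and define $\rho>0$ by
$$\rho^2=\max\Big(\max_i\sum_jP_{ij}^3,\ \sum_jP_{jj}^3\Big).$$
Since the rows of $P$ sum to one, Hölder's inequality gives
$$\rho\ge\frac1n,\qquad\sum_jP_{ij}^2\le\rho,\qquad\sum_jP_{ij}P_{jj}\le\rho,\qquad\sum_jP_{jj}^2\le n^{1/3}\rho^{4/3}\le n\rho^2.\tag{3.1}$$
All constants in this subsection are locally uniform in $v>0$.

#### 3.2.1. Resolvent estimates

**Lemma 3.2.** *For all $i,j$, we have $\mathbb E_X|R_{ij}-s\,1_{\{i=j\}}|^2\le C(P_{ij}+\rho)$.*

*Proof. Off-diagonal entries.* For an index set $J$, let $R^J$ be the resolvent of the corresponding principal submatrix of $H$, and let $o_{ij}^J=\mathbb E_X|R_{ij}^J|^2$. Then $\sum_io_{ij}^J\le v^{-2}$. Put
$$\omega=\max_J\max_{j\in J}\sum_{i\in J\setminus\{j\}}(o_{ij}^J)^2.$$
For $i\ne j$, we have $R_{ij}^J=-R_{ii}^J\sum_{l\in J\setminus\{i\}}H_{il}R_{lj}^{J\setminus\{i\}}$. By independence and (3.1),
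$$o_{ij}^J\le v^{-2}\sum_{l\in J\setminus\{i\}}P_{il}\,o_{lj}^{J\setminus\{i\}}\le v^{-4}P_{ij}+v^{-2}\sqrt{\rho\omega}.\tag{3.2}$$
Multiplying by $o_{ij}^J$ and summing over $i\ne j$ gives $\omega\le2v^{-4}\sqrt{\rho\omega}$. Thus $\omega\le C\rho$, and (3.2) proves the claim.

*Diagonal entries.* Let $R^{(i)}$ be the resolvent with the index $i$ removed, and put $w_i=z+\sum_jP_{ij}R_{jj}$. Schur's formula and the identity $R_{jj}^{(i)}=R_{jj}-R_{ij}^2/R_{ii}$ give $-1/R_{ii}=w_i+\xi_i$, where
$$\xi_i=-H_{ii}+\sum_{j,l\ne i}\big(H_{ij}H_{il}-P_{ij}1_{\{j=l\}}\big)R_{jl}^{(i)}-\sum_jP_{ij}\frac{R_{ij}^2}{R_{ii}}.$$
The middle term has second moment at most $(m_4+2)\rho/v^2$, by independence and $2P_{ij}P_{il}\le P_{ij}^2+P_{il}^2$. The last term has modulus at most $\sqrt\rho/v$, because $\sum_j|R_{ij}|^2=\Im R_{ii}/v$. Hence
$$\eta_i:=R_{ii}+\frac1{w_i}=-\frac{R_{ii}\xi_i}{w_i}\qquad\text{satisfies}\qquad\mathbb E_X|\eta_i|^2\le C(P_{ii}+\rho).\tag{3.3}$$

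To compare $w_i$ with $w=z+s$, we use the hyperbolic contraction familiar from quadratic vector equations, see [AEK]. Let
$$d(a)=\frac{|a-w|}{\sqrt{\Im a}},\qquad\tilde w_i=z-\sum_j\frac{P_{ij}}{w_j}.$$
Then $\tilde w_i-w=\sum_jP_{ij}(1/w-1/w_j)$ and
$$|1/w-1/w_j|=|s|\,d(w_j)\sqrt{\Im(-1/w_j)}.$$
The Cauchy–Schwarz inequality yields $d(\tilde w_i)^2\le|s|^2\sum_jP_{ij}\,d(w_j)^2$. Moreover, $|s|^2=\Im s/(v+\Im s)\le1/(1+v^2)$.

Both $w_i$ and $\tilde w_i$ lie in the set $\{a:\Im a\ge v,\ |a-z|\le1/v\}$. There, $d$ is $C$-Lipschitz and $|a-w|\le Cd(a)$. By (3.1), (3.3) and Jensen's inequality, the difference $w_i-\tilde w_i=\sum_jP_{ij}\eta_j$ has $L^2$-norm at most $C\sqrt\rho$. Therefore
$$\max_i\|d(w_i)\|_2\le|s|\max_i\|d(w_i)\|_2+C\sqrt\rho,$$
and so $\|w_i-w\|_2\le C\sqrt\rho$. Since $R_{ii}-s=\eta_i+1/w-1/w_i$, the lemma follows. ∎

#### 3.2.2. The intrinsic gradient

Let $F(\Theta)=\mathbb E_X\operatorname{tr}R$ and $F_0(\Theta)=-\kappa s^2s'\sum_i\Theta_{ii}^3$.

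**Lemma 3.3.** *On the tangent space of $\mathcal W_{n,1}$,*
$$d(F-F_0)=\sum_{i,j}r_{ij}\,dP_{ij},\qquad|r_{ij}|\le C(\rho+P_{ij}+P_{ii}+P_{jj}).\tag{3.4}$$
*In particular, $|\nabla_{\mathcal W}F|\le C\sqrt n\,\rho$.*

*Proof.* Since $\partial_zR=R^2$, we have
$$dF=\frac12\sum_{i,j}\partial_zG_{ij}\,dP_{ij},\qquad G_{ij}=-\Theta_{ij}^{-1}\,\mathbb E_XX_{ij}R_{ij}.$$
We use the cumulant expansion, as in [KKP]. Regard $R_{ij}$ as a function $\varphi$ of $H_{ij}=H_{ji}$. Its third derivative is bounded by $Cv^{-4}$, so Taylor's formula gives
$$-G_{ij}=\mathbb E_X\varphi'(H_{ij})+\tfrac\kappa2\,\Theta_{ij}\,\mathbb E_X\varphi''(H_{ij})+O(P_{ij}).$$
For $i\ne j$, we have $\varphi'=-R_{ii}R_{jj}-R_{ij}^2$ and $\varphi''=6R_{ii}R_{jj}R_{ij}+2R_{ij}^3$. For $i=j$, we have $\varphi'=-R_{ii}^2$ and $\varphi''=2R_{ii}^3$.

Put $\lambda_i=s(\mathbb E_XR_{ii}-s/2)$. Then
$$\mathbb E_XR_{ii}R_{jj}=\lambda_i+\lambda_j+\mathbb E_X(R_{ii}-s)(R_{jj}-s).$$
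By Lemma 3.2 and the Cauchy–Schwarz inequality,
$$G_{ij}=\lambda_i+\lambda_j-\kappa s^3\Theta_{ii}1_{\{i=j\}}+O(\rho+P_{ij}+P_{ii}+P_{jj}).$$
The remainder is analytic in $z$. By Cauchy's estimate on a circle of radius $v/2$, its derivative satisfies the same bound. The terms $\lambda_i+\lambda_j$ do not contribute to $dF$, because all row and column sums of $dP$ vanish. The term containing $\kappa$ contributes $dF_0$. This proves (3.4).

Finally, $dP_{ij}=2\Theta_{ij}\,d\Theta_{ij}$ and (3.1) give
$$|\nabla_{\mathcal W}F|^2\le C\sum_{i,j}P_{ij}|r_{ij}|^2+C\sum_iP_{ii}^2\le Cn\rho^2.\qquad∎$$

### 3.3. Proof of Theorem 3.1

*Upper bound.* Both weight models satisfy
$$\operatorname{Ent}(f^2)\le\frac Cn\,\mathbb E|\nabla_{\mathcal W}f|^2\tag{3.5}$$
for Lipschitz $f$. For uniform weights, this is Theorem 2.1. For Haar weights, it follows from the inequality $\operatorname{Ent}(f^2)\le\frac8{n-2}\mathbb E|\nabla f|^2$ on $\mathrm{SO}(n)$ [Mec, Th. 5.16], since the map (1.2) is $1$-Lipschitz and almost surely takes values in $\mathcal W_{n,1}$. By Aida and Stroock [ASt], (3.5) implies
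$$\|f-\mathbb Ef\|_r\le C\sqrt{r/n}\;\big\||\nabla_{\mathcal W}f|\big\|_r,\qquad r\ge2.\tag{3.6}$$

Each $\Theta_{ij}$ has a median of size $O(n^{-1/2})$. For Haar weights, this follows from $\mathbb EP_{ij}=1/n$. For uniform weights, it follows from $\int x\,d\nu=\mathbf 1$ and (2.9). Thus (3.6) gives
$$\mathbb EP_{ij}^r\le C_rn^{-r},\qquad r\ge1.\tag{3.7}$$

The quantity $\rho^{1/3}$ is the largest of the $\ell_6$-norms of the rows and the diagonal of $\Theta$. Each of these $n+1$ norms is $1$-Lipschitz and has mean $O(n^{-1/3})$. Gaussian concentration and a union bound give
$$\|\rho\|_r\le C\Big(n^{-1/3}+\sqrt{(r+\log n)/n}\Big)^3\le C\big(n^{-1}+(r/n)^{3/2}\big).\tag{3.8}$$
Apply (3.6) to the real and imaginary parts of $F$. By Lemma 3.3 and (3.8),
$$n\|F-\mathbb EF\|_r\le C\big(\sqrt r+r^2/\sqrt n\big),\qquad r\ge2.$$
Since $F=n\,\mathbb E_Xs_\Theta$, Markov's inequality with $r=c\min(t^2,n^{1/4}t^{1/2})$ proves the tail bound when this $r$ is at least $2$. Otherwise the bound is trivial after decreasing $c$.

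*Lower bound.* Let $P$ be uniform. Let $\mathcal G$ be generated by its entries outside the diagonal $2\times2$ blocks with indices $\{2l-1,2l\}$, $l\le n/2$. Given $\mathcal G$, these blocks have the form
$$\begin{pmatrix}a_l-t_l&t_l\\t_l&b_l-t_l\end{pmatrix},$$
where $a_l,b_l$ are fixed and the $t_l$ are independent and uniform on $[0,\min(a_l,b_l)]$.

Both $(a_l-t_l)^{3/2}$ and $(b_l-t_l)^{3/2}$ decrease in $t_l$, so their conditional covariance is non-negative. Their sum therefore has conditional variance at least $c\min(a_l,b_l)^3$. By symmetry and (3.7), for large $n$,
$$\mathbb E\min(a_l,b_l)\ge\mathbb EP_{12}=\frac{1-\mathbb EP_{11}}{n-1}\ge\frac1{2n}.$$
Jensen's inequality and summation over $l$ give
$$\mathbb E\operatorname{Var}(F_0\mid\mathcal G)\ge c\,|\kappa s^2s'|^2\,n^{-2}.$$

On the other hand, the Poincaré inequality on a product of intervals, together with (3.4), (3.7) and (3.8), yields
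$$\mathbb E\operatorname{Var}(F-F_0\mid\mathcal G)\le C\sum_l\mathbb E\,a_l^2(\rho+a_l+b_l)^2\le Cn^{-3}.$$
The relation $z=-s-1/s$ shows that $s^2s'\ne0$. By the triangle inequality in $L^2$, we conclude that $\liminf_nn^2\,\mathbb E\operatorname{Var}(F\mid\mathcal G)>0$. Since $\operatorname{Var}F\ge\mathbb E\operatorname{Var}(F\mid\mathcal G)$, the proof is complete. ∎

## Appendix A. Removing a small defect

Rothaus's usual tightening argument would replace the constant $4$ in Theorem 2.3 by $6$. The following truncation avoids this loss.

**Lemma A.1.** *Let $\mu$ be an absolutely continuous probability measure on $\Omega$, and let $0\le\eta\le1$. Suppose that all bounded locally Lipschitz $f$ satisfy*
$$\operatorname{Var}_\mu(f)\le(1+\eta)\,\mathcal E_\mu(f),\qquad\operatorname{Ent}_\mu(f^2)\le4(1+\eta)\,\mathcal E_\mu(f)+\eta\int f^2d\mu.$$
*Then they also satisfy $\operatorname{Ent}_\mu(f^2)\le(4+C\eta)\,\mathcal E_\mu(f)$.*

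*Proof.* Let $\Psi(r)=r^2\log r^2-r^2+1$. There is an absolute constant $C_0\ge1$ such that for $r\ge0$,
$$\Psi(r)\le4\big(\min(r,2)-1\big)^2+(r-2)_+^2\log\big(C_0(r-2)_+^2\big).\tag{A.1}$$
For $r\le2$, this follows from $\Psi(1)=\Psi'(1)=0$ and $\Psi''\le8$. For $r=2+u$, the continuous function $\Psi(2+u)-4-u^2\log u^2$ is negative near $u=0$ and is $O(u\log u)$ at infinity. It is therefore at most $u^2\log C_0$ for a suitable $C_0$.

Replacing $f$ by $|f|$ plus a small constant, we may assume $\inf f>0$. Rescale $f$ so that $f_1=\min(f,2)$ has mean $1$. Put $f_2=(f-2)_+$ and $\tau=\int f_2^2\,d\mu$. Then $\mathcal E_\mu(f)=\mathcal E_\mu(f_1)+\mathcal E_\mu(f_2)$, and (A.1) gives
$$\begin{aligned}\operatorname{Ent}_\mu(f^2)\le\int\Psi(f)\,d\mu&\le4\operatorname{Var}_\mu(f_1)+\operatorname{Ent}_\mu(f_2^2)+\tau\log(C_0\tau)\\&\le4(1+\eta)\,\mathcal E_\mu(f)+\tau\log(eC_0\tau).\end{aligned}$$
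This proves the claim if $\tau\le1/(eC_0)$.

Suppose now that $\tau>1/(eC_0)$. Since $\int f_1d\mu=1$, we have $\mu(f_2>0)\le1/2$. Hence $\tau\le2\operatorname{Var}_\mu(f_2)\le4\,\mathcal E_\mu(f)$, and
$$\int f^2d\mu\le8+2\tau\le C\tau\le C\,\mathcal E_\mu(f).$$
Inserting this into the assumed entropy bound completes the proof. ∎
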